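# Generalization Bounds for Ranking Algorithms without Uniform Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Niyogi (2009) bounded the generalization error of ranking algorithms that are uniformly stable with respect to a bounded loss. Later work found the optimal rate under this hypothesis. However, no nontrivial algorithm satisfies the hypothesis for the discrete ranking loss. We prove a bound that holds for every ranking algorithm and every bounded loss. It replaces the uniform stability constant by an average over pairs, evaluated only around the sample actually drawn, and it contains the optimal uniform stability bound as a special case. For every profile of this averaged instability, the bound is tight up to constant factors. We obtain the optimal rate for the discrete ranking error of algorithms with stable ranks. We also obtain a margin bound whose stability term can be the square of the one given by Lipschitz surrogates. The upper bounds allow noisy preferences on an arbitrary graph of comparisons.

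**Keywords:** ranking, generalization bounds, algorithmic stability, discrete ranking loss

## 1. Introduction

A ranking algorithm is judged by the pairs of instances that it puts in the wrong order. This loss is discontinuous, since an arbitrarily small change in the scores can reverse a nearly tied pair. Uniform stability takes a supremum over all pairs and all samples, so a single such pair makes it useless. One expects generalization to depend instead on *how many* pairs can be reversed by a small change to the training sample. We prove that it does, with exponential confidence and at the optimal rate.

### 1.1 Previous Results

Consider $m$ training examples, a loss $\ell$ with values in $[0,B]$, and an algorithm with uniform loss stability $\beta$. Building on Bousquet and Elisseeff (2002), Agarwal and Niyogi (2009, Theorem 6) showed that with probability at least $1-\delta$,

$$R_\ell(f_S)<\widehat R_\ell(f_S;S)+2\beta+(m\beta+B)\sqrt{\frac{2\ln(1/\delta)}{m}}. \tag{1}$$

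For pointwise losses, Feldman and Vondrák (2019) and Bousquet et al. (2020) reduced the factor $\sqrt m$ multiplying $\beta$ to logarithmic factors. Lei et al. (2020) did the same for pairwise losses. Nguyen-Cung and Nguyen (2026a) then removed the last factor $\ln m$. Their moment bound passes to pairwise losses by averaging over matchings of the sample, and gives

$$\big|R_\ell(f_S)-\widehat R_\ell(f_S;S)\big|=O\Big(\beta\ln(2/\delta)+B\sqrt{\ln(2/\delta)/m}\Big). \tag{2}$$

This rate is optimal for pointwise losses (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). We take (2) as the bound to improve on.

Like (1), it gives no information when $\ell$ is the discrete ranking loss. The usual remedy is to apply it to a Lipschitz surrogate. As we show in Section 6.2, this can cost a square root in the rate.

### 1.2 Our Results

Let $\widehat W_S(d)$ be the training error obtained when each training pair is charged the largest loss it can incur after at most $d$ examples of $S$ are replaced. Our main theorem says that, for **every** algorithm and every fixed $\beta\ge0$, with probability at least $1-\delta$,

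$$R_\ell(f_S)\le\sup_{d\ge0}\big\{\widehat W_S(d)-\beta d\big\}+32\beta\ln(21/\delta)+8B\sqrt{\frac{\ln(21/\delta)}{m}}.$$

Under uniform stability $\beta$, the supremum equals the training error and we recover (2). In general, a pair contributes only in proportion to its weight, and distant samples are discounted. The theorem has four further features.

- It is tight, up to constants, for every prescribed profile of instability.
- Suppose that replacing an example moves the percentile of each instance by at most $\rho$. Then the discrete ranking error itself generalizes at the rate $\rho\ln(1/\delta)+\sqrt{\ln(1/\delta)/m}$, and this is optimal.
- For score-stable algorithms it gives a computable margin bound. For kernel ranking with regularization parameter $m^{-1/2}$, this bound can have order $m^{-1/2}$ when the surrogate bound from (2) has order $m^{-1/4}$.
- It extends to any graph of comparisons, with preferences drawn at random given the two instances. Agarwal and Niyogi (2009, Section 7) left this model of preferences open.

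Sections 2 and 3 give the setting and the notions of stability. Section 4 states the bounds and their optimality, and Section 5 applies them to the discrete loss. Section 6 compares them with related work, and Section 7 lists remaining questions. The two longer proofs are in the appendices.

## 2. The Ranking Problem

An example $z\in\mathcal Z$ consists of an instance $x\in\mathcal X$, possibly with a label. Fix a distribution $\mathcal D$ on $\mathcal Z$ and a measurable function $\pi:\mathcal Z\times\mathcal Z\times[0,1]\to[-M,M]$. A *comparison* is a triple $c=(z,z',\xi)$, and its *preference* is $r=\pi(c)$. A positive preference means that $x$ should be ranked above $x'$. We write $\mathbf E_c$ for expectation over independent $z,z'\sim\mathcal D$ and $\xi$ uniform on $[0,1]$.

Fix a nonempty set $E$ of pairs $(i,j)$ with $1\le i<j\le m$, viewed as a graph. A training sample is

$$S=\big((z_i)_{i\le m},(\xi_e)_{e\in E}\big),$$

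where all entries are independent, $z_i\sim\mathcal D$, and $\xi_e$ is uniform on $[0,1]$. For $e=(i,j)$, put $c_e=(z_i,z_j,\xi_e)$ and $r_e=\pi(c_e)$. A ranking algorithm sees the $z_i$ and the $r_e$ and returns a function $f_S:\mathcal X\to\mathbb R$. It need not be symmetric. Internal randomness, or a random graph independent of the data, is handled by conditioning.

The main setting of Agarwal and Niyogi, which we call the *labeled setting*, has $z=(x,y)$ with $y\in[0,M]$ and $\pi=y-y'$. They take $E$ to be the complete graph. Letting $\pi$ depend on $\xi$ allows any conditional distribution of the preference given the two examples.

A ranking loss is a function $\ell(f,z,z',r)$ with values in $[0,B]$. We abbreviate $\ell(f,z,z',\pi(c))$ to $\ell(f,c)$ and define

$$R_\ell(f)=\mathbf E_c\,\ell(f,c),\qquad \widehat R_\ell(f;S)=\frac1{|E|}\sum_{e\in E}\ell(f,c_e).$$

The *discrete ranking loss* is

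$$\ell_{\rm disc}(f,z,z',r)=|r|\Big(\mathbf I_{\{r(f(x)-f(x'))<0\}}+\tfrac12\mathbf I_{\{f(x)=f(x')\}}\Big).$$

For this loss $B=M$, and we write $R$ and $\widehat R$ for the two errors.

The graph enters our bounds through the *effective sample size*

$$n=\frac{4|E|^2}{\sum_{i=1}^m\deg(i)^2}.$$

We have $2|E|/m\le n\le m$. For regular graphs, including the complete graph, $n=m$.

## 3. Stability at a Sample

We first say what it means to change a few examples.

**Definition 1 (Distance)** *The distance $\operatorname{dist}(S,S')$ is the smallest size of a set $D$ of vertices such that $z_i=z_i'$ for all $i\notin D$, and $\xi_e=\xi_e'$ for all edges $e$ with no endpoint in $D$.*

This is a metric, and two samples at distance $d$ are joined by $d$ steps of length at most one. In the labeled setting the $\xi_e$ play no role, so moving a distance at most $d$ means replacing at most $d$ examples.

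**Definition 2 (Worst-case errors and instability profiles)** *For an integer $d\ge0$, let*

$$\ell_S^d(c)=\sup_{\operatorname{dist}(S,S')\le d}\ell(f_{S'},c),\qquad o_S^d(c)=\sup_{\operatorname{dist}(S,S')\le d}\big|\ell(f_{S'},c)-\ell(f_S,c)\big|.$$

*The expected and empirical worst-case errors are*

$$W_S(d)=\mathbf E_c\,\ell_S^d(c),\qquad \widehat W_S(d)=\frac1{|E|}\sum_{e\in E}\ell_S^d(c_e).$$

*The expected and empirical instability profiles are*

$$\omega_S(d)=\mathbf E_c\,o_S^d(c),\qquad \widehat\omega_S(d)=\frac1{|E|}\sum_{e\in E}o_S^d(c_e).$$

As usual, we assume that the suprema are jointly measurable in $(S,c)$. Note that $W_S(0)=R_\ell(f_S)$ and $\widehat W_S(0)=\widehat R_\ell(f_S;S)$.

The supremum over $S'$ has to be taken before averaging. To see this, let the instances be nonatomic, with independent labels uniform on $\{0,M\}$. Let $f_S$ equal $y_i$ at $x_i$ and zero elsewhere. Any two outputs then have the same discrete loss on almost every comparison. Yet almost surely $\widehat R(f_S;S)=0$ and $R(f_S)=M/4$.

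**Definition 3 (Uniform stability)** *An algorithm has uniform loss stability $\beta$ if $o_S^1(c)\le\beta$ for all $S$ and $c$. It has uniform score stability $\nu$ if $|f_S(x)-f_{S'}(x)|\le\nu$ for all $x$ whenever $\operatorname{dist}(S,S')\le1$.*

These are the notions used by Agarwal and Niyogi. Uniform loss stability $\beta$ implies $\omega_S(d)\le\beta d$ and $\widehat\omega_S(d)\le\beta d$.

The next notion depends only on the order induced by the scores. Let $\mu$ be the distribution of an instance. Define the lower and upper percentiles of $x$ by

$$u_f^-(x)=\mu\{x':f(x')<f(x)\},\qquad u_f^+(x)=\mu\{x':f(x')\le f(x)\}.$$

**Definition 4 (Rank stability)** *An algorithm has rank stability $\rho$ with respect to $\mu$ if $|u_{f_S}^\pm(x)-u_{f_{S'}}^\pm(x)|\le\rho$ for both signs and all $x$, whenever $\operatorname{dist}(S,S')\le1$.*

Finally, for a bounded sequence $\psi=(\psi(d))_{d\ge0}$, a slope $\beta\ge0$ and $s>0$, we write

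$$\Phi_\beta(\psi)=\sup_{d\ge0}\{\psi(d)-\beta d\},\qquad \operatorname{cav}\psi(s)=\inf_{\beta\ge0}\{\Phi_\beta(\psi)+\beta s\}.$$

Thus $\operatorname{cav}\psi$ is the least nondecreasing concave majorant of $\psi$.

## 4. Generalization Bounds for Arbitrary Ranking Algorithms

The following is our main result.

**Theorem 5** *Consider any ranking algorithm and any loss with values in $[0,B]$. Fix $\beta\ge0$ and $0<\delta<1$, and let $p=\ln(21/\delta)$. Each of the following holds with probability at least $1-\delta$:*

$$R_\ell(f_S)\le\Phi_\beta(\widehat W_S)+32\beta p+8B\sqrt{p/n}, \tag{3}$$

$$\widehat R_\ell(f_S;S)\le\Phi_\beta(W_S)+32\beta p+8B\sqrt{p/n}. \tag{4}$$

The proof is in Appendix A. It uses the loss of $f_S$ to reweight the data distribution, and draws a new sample from the reweighted distribution by rejection sampling. This defines a random map from samples to samples. The map may have many fixed points, but at most one of them is robust to perturbation in a suitable sense. The expected number of robust fixed points in turn controls an exponential moment of the generalization error.

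The theorem gives two-sided bounds in terms of either instability profile.

**Corollary 6** *Fix $\beta\ge0$ and let $p=\ln(42/\delta)$. With probability at least $1-\delta$,*

$$\big|R_\ell(f_S)-\widehat R_\ell(f_S;S)\big|\le\Phi_\beta(\omega_S)+32\beta p+8B\sqrt{p/n}.$$

*The same statement holds with $\widehat\omega_S$ in place of $\omega_S$.*

**Proof** We have $W_S(d)\le R_\ell(f_S)+\omega_S(d)$, and the losses $\ell$ and $B-\ell$ have the same profiles. Apply (4) to both losses with $\delta/2$. For $\widehat\omega_S$, use (3) in the same way. ∎

In particular, the rate (2) holds on the event that $\omega_S(d)\le\beta d$ for all $d$. Nothing needs to be known about the probability of that event. At the price of an iterated logarithm, $\beta$ can also be chosen after seeing the data.

**Corollary 7** *Let $q=\ln\big(42(1+\lceil\log_2m\rceil)/\delta\big)$. Each of the following holds with probability at least $1-\delta$:*

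$$R_\ell(f_S)\le\operatorname{cav}\widehat W_S(64q)+12B\sqrt{q/n},$$

$$\big|R_\ell(f_S)-\widehat R_\ell(f_S;S)\big|\le\operatorname{cav}\omega_S(64q)+12B\sqrt{q/n}.$$

**Proof** Both claims are trivial if $q>n/64$, so assume $q\le n/64$. Apply (3), or Corollary 6, with a union bound over the slopes $B2^{-j}$ for $0\le j\le\lceil\log_2m\rceil$.

Every $\beta\in[0,B]$ has such a slope in $[\beta,2\beta+B/m]$, and $\Phi_\beta$ is nonincreasing in $\beta$. Hence, simultaneously for all $\beta\in[0,B]$, we obtain the bound

$$\Phi_\beta(\psi)+64\beta q+32Bq/m+8B\sqrt{q/n},$$

where $\psi$ is $\widehat W_S$ or $\omega_S$. Slopes above $B$ give nothing better, since for them $\Phi_\beta(\psi)=\Phi_B(\psi)=\psi(0)$. Finally, $32Bq/m\le32Bq/n\le4B\sqrt{q/n}$. Take the infimum over $\beta$. ∎

One might hope to dispense with the concave majorant and inspect only samples within distance $O(\ln(1/\delta))$ of $S$. The next result rules this out, even for the discrete loss.

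**Theorem 8** *Let $E$ be regular, and let $10^4\le p\le m$, $k\ge p$ and $0<a\le M$. In the labeled setting there are a distribution with labels in $\{0,a\}$ and a symmetric algorithm with rank stability $1/k$ such that, with probability at least $e^{-p}$, both of the following hold:*

*(i) $f_{S'}=f_S$ whenever $\operatorname{dist}(S,S')\le k$;*

*(ii) $\displaystyle R(f_S)-\widehat R(f_S;S)\ge\frac a{20000}\Big(\frac pk+\sqrt{\frac pm}\Big)$.*

The proof is in Appendix B. Together, the two theorems determine how much generalization any given profile guarantees.

**Corollary 9** *Consider the discrete loss and a regular graph. Let $\psi$ be any nondecreasing sequence in $[0,M]$, let $p$ be an integer with $10^4\le p\le m$, and put*

$$\Gamma=\operatorname{cav}\psi(p)+M\sqrt{p/m}.$$

*For every distribution and algorithm,*

$$\mathbf P\big(\omega_S\le\psi\ \text{ and }\ |R(f_S)-\widehat R(f_S;S)|>32\,\Gamma\big)\le42e^{-p}.$$

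*For some distribution and algorithm,*

$$\mathbf P\big(\omega_S\le\psi\ \text{ and }\ R(f_S)-\widehat R(f_S;S)\ge\Gamma/60000\big)\ge e^{-p}.$$

*Both statements also hold for $\widehat\omega_S$.*

**Proof** The infimum defining $\operatorname{cav}\psi(p)$ is attained at some $\beta\in[0,M]$. Corollary 6 with this slope gives the upper bound.

For the lower bound, let $k$ maximize $\psi(d)/d$ over integers $d\ge p$, and put $\beta=\psi(k)/k$. Then $\psi(d)\le\beta\max(d,p)$ for all $d$. Hence $\operatorname{cav}\psi(p)\le2\beta p$.

If $\psi(k)>0$, apply Theorem 8 with this $k$ and $a=\psi(k)$. On the resulting event, both profiles vanish for $d\le k$ and never exceed $a$, so they lie below $\psi$. The gap is at least $\operatorname{cav}\psi(p)/40000$.

Alternatively, Theorem 8 with $k=m$ and $a=M$ gives identically zero profiles and a gap of at least $M\sqrt{p/m}/20000$. The larger of these two bounds is at least $\Gamma/60000$. ∎

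## 5. The Discrete Ranking Error of Stable Algorithms

Throughout this section, worst-case errors and profiles refer to $\ell_{\rm disc}$.

### 5.1 Stable Ranks

If percentiles move little, then few pairs can be reversed. This remains true in the presence of ties.

**Lemma 10** *Rank stability $\rho$ implies $\omega_S(d)\le5M\rho d$ for all $S$ and $d$.*

**Proof** Let $f=f_S$ and $\varepsilon=2\rho d$, and fix $x$. Suppose that $g=f_{S'}$, with $\operatorname{dist}(S,S')\le d$, orders $x$ and $x'$ differently from $f$. The percentiles of $f$ and $g$ differ by at most $\varepsilon/2$. There are three cases.

(i) $f(x)<f(x')$ and $g(x)\ge g(x')$. Then $u_g^+(x')\le u_g^+(x)$, so $u_f^+(x')\le u_f^+(x)+\varepsilon$. This says that $\mu\{f(x)<f\le f(x')\}\le\varepsilon$. The instances $x'$ above $x$ with this property form an increasing union of such sets, so their measure is at most $\varepsilon$.

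(ii) $f(x)>f(x')$ and $g(x)\le g(x')$. The same argument with $u^-$ confines $x'$ to a set of measure at most $\varepsilon$.

(iii) $f(x)=f(x')$ and $g(x)\ne g(x')$. Under $g$, the upper percentile of one of the two instances is at most the lower percentile of the other. Hence $u_f^+(x)-u_f^-(x)\le\varepsilon$, so the instances tied with $x$ under $f$ have measure at most $\varepsilon$.

The three sets obtained do not depend on $g$. The loss changes by at most $M$ in the first two cases and by at most $M/2$ in the third. Averaging over $x$ gives $\omega_S(d)\le\frac52M\varepsilon$. ∎

**Theorem 11** *Suppose that an algorithm has rank stability $\rho$, and let $p=\ln(42/\delta)$. With probability at least $1-\delta$,*

$$\big|R(f_S)-\widehat R(f_S;S)\big|\le160M\rho p+8M\sqrt{p/n}.$$

**Proof** Apply Corollary 6 with $\beta=5M\rho$, and use Lemma 10. ∎

Theorem 8 with $a=M$ and $k=1/\rho$ shows that both terms are necessary on regular graphs when $10^4\le p\le\min(m,1/\rho)$.

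### 5.2 Stable Scores

For $s\ge0$, define the empirical margin distribution

$$G_S(s)=\frac1{|E|}\sum_{e=(i,j)\in E}|r_e|\,\mathbf I_{\{\operatorname{sgn}(r_e)(f_S(x_i)-f_S(x_j))\le s\}}.$$

It can be computed from a single run of the algorithm.

**Theorem 12** *Suppose that an algorithm has uniform score stability $\nu$. Fix $L\ge0$ and let $p=\ln(21/\delta)$. With probability at least $1-\delta$,*

$$R(f_S)\le\sup_{s\ge0}\{G_S(s)-Ls\}+64L\nu p+8M\sqrt{p/n}.$$

**Proof** Moving the sample a distance at most $d$ changes each margin by at most $2\nu d$. A pair with positive margin has zero loss. Hence $\widehat W_S(d)\le G_S(2\nu d)$. Apply (3) with $\beta=2\nu L$. ∎

By Corollary 7, the bound holds for all $L$ simultaneously if $p$, $64$ and $8$ are replaced by $q$, $128$ and $12$.

### 5.3 Kernel Ranking

Let $\mathcal F$ be a reproducing kernel Hilbert space with $K(x,x)\le\kappa^2$ for all $x$. Let $\phi(\cdot,r)$ be convex and $\sigma$-Lipschitz for each $r$. The hinge ranking loss is an example, with $\sigma=1$. For $\lambda>0$, consider

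$$f_S=\arg\min_{f\in\mathcal F}\ \frac1{|E|}\sum_{e=(i,j)\in E}\phi\big(f(x_i)-f(x_j),r_e\big)+\lambda\|f\|_K^2. \tag{5}$$

Let $A_S$ be the essential supremum of the density of $f_S(X)$ for $X\sim\mu$. If there is no bounded density, the next bound is read as infinite.

**Corollary 13** *Let $E$ be regular and let $q$ be as in Corollary 7. With probability at least $1-\delta$, the algorithm (5) satisfies*

$$\big|R(f_S)-\widehat R(f_S;S)\big|\le\frac{1024\,MA_S\,\sigma\kappa^2q}{\lambda m}+12M\sqrt{q/m}.$$

**Proof** We first recall the standard stability argument. Let $J$ and $J'$ be the objectives for samples at distance one, with minimizers $f$ and $f'$. The difference $J-J'$ is a sum of at most $4|E|/m$ terms, each $(2\sigma\kappa/|E|)$-Lipschitz on $\mathcal F$. Strong convexity gives

$$2\lambda\|f-f'\|_K^2\le(J-J')(f')-(J-J')(f)\le\frac{8\sigma\kappa}m\|f-f'\|_K.$$

So the algorithm has uniform score stability $\nu=4\sigma\kappa^2/(\lambda m)$.

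Within distance $d$ of $S$, the loss of a comparison can change only if $|f_S(x)-f_S(x')|\le2\nu d$. Thus $\omega_S(d)\le4MA_S\nu d$, and Corollary 7 applies. ∎

## 6. Comparisons with Related Work

### 6.1 Comparison with Uniform Stability Bounds

Under uniform loss stability, Corollary 6 has the order (2). We do not claim this special case as new. What is new, to our knowledge, is that the same rate holds for the averaged, sample-dependent quantities of Definition 2, together with the matching lower bound for each profile.

The difference can be as large as possible. A rank-stable algorithm that ever reverses a pair has, in the labeled setting, uniform loss stability of order $M$ for $\ell_{\rm disc}$. Then (1) and (2) are vacuous. Theorem 11 gives a bound of order $Mm^{-1/2}$ at fixed confidence as soon as $\rho\le m^{-1/2}$.

Agarwal and Niyogi (2009, Theorem 19) also treat deterministic preferences on graphs with at least $m^s$ edges. Such graphs have $n\ge2m^{s-1}$. Corollary 6 therefore recovers the order of their sampling term and removes the factor $\sqrt m$ from their stability term. London et al. (2013) give other graph-dependent bounds for learning from pairs. Papa et al. (2016) study random edge labels by uniform convergence.

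We have not optimized constants. For $\beta$ of order $1/m$, the bound (1) can be numerically smaller than ours.

### 6.2 Comparison with Surrogate Margin Bounds

Theorem 8 of Agarwal and Niyogi uses the surrogate $\ell_\gamma$, which assigns the loss $\min\{|r|,(|r|-t/\gamma)_+\}$ to a pair with margin $t$. Score stability $\nu$ gives loss stability $2\nu/\gamma$ for this surrogate. With $p$ of order $\ln(2/\delta)$, the bound (2) then yields

$$R(f_S)\le\widehat R_{\ell_\gamma}(f_S;S)+O\big(\nu p/\gamma+M\sqrt{p/m}\big). \tag{6}$$

For every $s\ge0$ we have $G_S(s)-s/\gamma\le\widehat R_{\ell_\gamma}(f_S;S)$, as can be checked pair by pair. So Theorem 12 with $L=1/\gamma$ implies (6).

It can also be much stronger. Let $M=1$ and $r_e\in\{-1,0,1\}$. Suppose that the margins are spread evenly near zero, in the sense that

$$L_1s-m^{-1/2}\le G_S(s)-\widehat R(f_S;S)\le L_2s+m^{-1/2}\qquad(0\le s\le1)$$

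for constants $0<L_1\le1\le L_2$. Here $\widehat R_{\ell_\gamma}(f_S;S)=\gamma^{-1}\int_0^\gamma G_S(s)\,ds$. The right side of (6) therefore exceeds the training error by at least the order of

$$\min(\gamma,1)+\nu p/\gamma\ \ge\ \min\big(1,\sqrt{\nu p}\big),$$

whatever the choice of $\gamma$. Theorem 12 with $L=L_2$ gives an excess of $O(\nu p+\sqrt{p/m})$.

For the algorithm (5) with $\lambda=m^{-1/2}$, at fixed confidence, these two orders are $m^{-1/4}$ and $m^{-1/2}$. The excess obtained from (1) does not tend to zero.

### 6.3 Comparison with Other Relaxations of Stability

Hypothesis stability averages over test points, but in general gives only polynomial tails (Bousquet and Elisseeff, 2002). Kutin and Niyogi (2002) allow an exceptional set of samples. Its probability must be small, and their bounds retain the factor $\sqrt m$. Locally elastic stability (Deng et al., 2021) averages an envelope over test points. That envelope is of order $1/m$ and must be valid for all samples.

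The quantity $\widehat W_S(d)$ is a pairwise form of the certified error studied in work on data poisoning (Levine and Feizi, 2021). Elmecker-Plakolm and Wicker (2026) connect certification with stability-based generalization bounds. Discounting the behavior of an algorithm by distance from the observed sample is reminiscent of smooth sensitivity (Nissim et al., 2007).

### 6.4 Comparison of Proof Techniques

The idea of reading an exponential moment as the expected number of fixed points of a random map is due to Nguyen-Cung and Nguyen (2026a). They work on the discrete cube and use uniform stability to bound a second factorial moment of this number. Without stability that estimate is unavailable. We count only robust fixed points, prove that there is at most one, and estimate the probability of robustness by a ballot argument in the style of Takács (1967).

Rejection sampling with shared randomness is the standard correlated sampling construction (Kleinberg and Tardos, 2002). Our lower bound adapts the idea of rewarding a single extreme feature from Dewasurendra (2026). We use a weakly correlated feature with a long lead, so that the output is constant on a large ball of samples.

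## 7. Discussion

We have shown that the optimal rate for uniformly stable algorithms needs uniformity over neither pairs nor samples. It is governed by the concave majorant of an averaged instability profile, and this brings the discrete ranking loss within reach of stability analysis.

Three questions remain. We do not know whether the iterated logarithm in Corollary 7 is needed; it is absent when the slope is fixed in advance. Our lower bounds concern regular graphs, and the exact rate for very irregular graphs may be smaller. Finally, it would be useful to estimate $\widehat W_S$ for algorithms with no known score stability, such as boosted or tree-based rankers.

## Appendix A. Proof of Theorem 5

We use the bounded differences inequality in its exponential form. The case of one variable is Hoeffding's lemma.

**Theorem 14 (McDiarmid, 1989)** *Let $Y$ be a function of independent random variables that changes by at most $b_i$ when the $i$th variable is changed, and let $b^2=\sum_ib_i^2$. Then $\mathbf E\,e^{t(Y-\mathbf EY)}\le e^{t^2b^2/8}$ for all real $t$. Consequently, $\mathbf P(Y-\mathbf EY\ge s)\le e^{-2s^2/b^2}$ for $s>0$.*

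We need two lemmas. Let $\mathcal G$ be the set of vectors $(T_1,\dots,T_N)$ with entries in $\{1,2,\dots\}\cup\{\infty\}$ such that

$$\#\{i:T_i\le d\}<d/2\quad\text{for every integer }d\ge1.$$

**Lemma 15** *Let $\mu_1,\dots,\mu_N$ be finite measures on $\{1,2,\dots\}\cup\{\infty\}$ whose tails $g_i(d)=\mu_i(\{T:T>d\})$ are positive for all integers $d\ge0$. Then*

$$(\mu_1\otimes\dots\otimes\mu_N)(\mathcal G)\ge\frac12\inf_{d\ge0}\ e^{d/4}\prod_{i=1}^Ng_i(d).$$

**Proof** Both sides are homogeneous in each $\mu_i$, so we may assume that these are probability measures. Put

$$\lambda_i(d)=-\ln g_i(d),\qquad\Lambda(d)=\sum_i\lambda_i(d),\qquad A=\sup_{d\ge0}\{\Lambda(d)-d/4\}\ge0.$$

We must show that $\mathcal G$ has probability at least $e^{-A}/2$, and we may assume $A<\infty$.

Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes of rate one. The variable $T_i=\min\{d:\Pi_i(\lambda_i(d))\ge1\}$ has law $\mu_i$, and

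$$\#\{i:T_i\le d\}\le\sum_i\Pi_i(\lambda_i(d)).$$

As a process in $d$, the right side has the law of $\Pi(\Lambda(d))$, where $\Pi$ is a single Poisson process of rate one. Moreover $\Pi(\Lambda(d))\le\Pi(A+d/4)$.

The event $\Pi(A)=0$ has probability $e^{-A}$. It is independent of the variables $Y_d=\Pi(A+d/4)-\Pi(A)$. These are the partial sums of independent, identically distributed, nonnegative variables with mean $1/4$. Hence $Y_d/d$ is a nonnegative reversed martingale, and Doob's maximal inequality gives

$$\mathbf P\big(Y_d/d\ge\tfrac12\text{ for some }d\ge1\big)\le\frac{1/4}{1/2}=\frac12.$$

So with probability at least $e^{-A}/2$, we have $\Pi(A+d/4)<d/2$ for all $d\ge1$. ∎

The second lemma is the core of the argument.

**Lemma 16** *Let $V=(V_1,\dots,V_N)$ have independent coordinates, where $V_i$ has law $P_i$ on $\mathcal V_i$. For each $i$ and each integer $d\ge0$, let $h_i^d(v,\zeta)\in[0,b_i]$ be a measurable function of $v\in\prod_j\mathcal V_j$ and $\zeta\in\mathcal V_i$. Suppose that $h_i^d$ is nondecreasing in $d$, and that*

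$$h_i^0(v',\zeta)\le h_i^d(v,\zeta)\quad\text{whenever $v$ and $v'$ differ in at most $d$ coordinates.} \tag{7}$$

*Put $b^2=\sum_ib_i^2$ and*

$$\widehat H_v(d)=\sum_ih_i^d(v,v_i),\qquad H_v(d)=\sum_i\int h_i^d(v,\zeta)\,P_i(\mathrm d\zeta).$$

*Then for every $\theta>0$, with $t=1/(4\theta)$,*

$$\text{(a)}\quad\mathbf E\exp\Big(t\big[H_V(0)-\Phi_\theta(\widehat H_V)\big]\Big)\le2e^{t^2b^2/8},$$

$$\text{(b)}\quad\mathbf E\exp\Big(t\big[\widehat H_V(0)-\Phi_\theta(H_V)\big]\Big)\le2e^{t^2b^2/8}.$$

**Proof** Define acceptance probabilities in $(0,1]$ by

$$a_i^d=\exp(-th_i^d)\ \text{ in case (a)},\qquad a_i^d=\exp\big(t(h_i^d-b_i)\big)\ \text{ in case (b)}.$$

Let $A_i^d(v)=\int a_i^d(v,\zeta)\,P_i(\mathrm d\zeta)$.

Take an array of independent variables $\zeta_{i,l}\sim P_i$ and $U_{i,l}$ uniform on $[0,1]$, for $1\le i\le N$ and $l\ge1$. The first accepted position in row $i$ is

$$\tau_i^d(v)=\min\{l:U_{i,l}\le a_i^d(v,\zeta_{i,l})\},$$

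with $\min\emptyset=\infty$. It is nondecreasing in $d$ in case (a), and nonincreasing in $d$ in case (b).

For a vector $k=(k_1,\dots,k_N)$ of positive integers, put

$$v(k)=(\zeta_{i,k_i})_{i\le N},\qquad T_i(k)=\min\{d\ge1:\tau_i^d(v(k))\ne k_i\}.$$

Call $k$ a *fixed point* if $\tau_i^0(v(k))=k_i$ for all $i$. Call it a *robust fixed point* if in addition $(T_i(k))_{i\le N}\in\mathcal G$.

*Step 1: there is at most one robust fixed point.* Let $k$ and $k'$ be fixed points that differ in exactly $d\ge1$ positions. Then $v=v(k)$ and $v'=v(k')$ differ in at most $d$ coordinates. After exchanging $k$ and $k'$ if necessary, the set $I=\{i:k_i<k_i'\}$ has at least $d/2$ elements.

In case (a), condition (7) gives $a_i^d(v,\cdot)\le a_i^0(v',\cdot)$. For $i\in I$ it follows that

$$\tau_i^d(v)\ge\tau_i^0(v')=k_i'>k_i.$$

So $T_i(k)\le d$ for all $i\in I$, and $k$ is not robust.

In case (b), condition (7) gives $a_i^d(v',\cdot)\ge a_i^0(v,\cdot)$. For $i\in I$ it follows that

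$$\tau_i^d(v')\le\tau_i^0(v)=k_i<k_i'.$$

So $T_i(k')\le d$ for all $i\in I$, and $k'$ is not robust.

*Step 2: the expected number of robust fixed points.* For each $k$, the vector $v(k)$ has the law of $V$. Given $v(k)=v$, the rows of the array are independent. Row $i$ then has its original law, except that $\zeta_{i,k_i}=v_i$. Define a measure on $\{1,2,\dots\}\cup\{\infty\}$ by

$$\mu_i^v(\cdot)=\sum_{l\ge1}\mathbf P\Big(\tau_i^0(v)=l,\ \min\{d\ge1:\tau_i^d(v)\ne l\}\in\cdot\ \Big|\ \zeta_{i,l}=v_i\Big).$$

Summing over $k$ and using Step 1, we obtain

$$1\ge\sum_k\mathbf P(k\text{ is a robust fixed point})=\mathbf E\big[(\mu_1^V\otimes\dots\otimes\mu_N^V)(\mathcal G)\big]. \tag{8}$$

*Step 3: the tails of $\mu_i^v$.* Since $\tau_i^d(v)$ is monotone in $d$, the tail of $\mu_i^v$ is

$$g_i(d)=\sum_{l\ge1}\mathbf P\big(\tau_i^0(v)=\tau_i^d(v)=l\ \big|\ \zeta_{i,l}=v_i\big).$$

The event in this sum says that the larger of $a_i^0$ and $a_i^d$ rejects the first $l-1$ entries, and that the smaller accepts entry $l$. In case (a), therefore,

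$$g_i(d)=\sum_{l\ge1}\big(1-A_i^0(v)\big)^{l-1}a_i^d(v,v_i)=\frac{a_i^d(v,v_i)}{A_i^0(v)}.$$

In case (b), the same computation gives $g_i(d)=a_i^0(v,v_i)/A_i^d(v)$. In both cases the measures are finite and have positive tails.

Applying Hoeffding's lemma to the denominators gives

$$\prod_ig_i(d)\ge\begin{cases}\exp\big(tH_v(0)-t\widehat H_v(d)-t^2b^2/8\big)&\text{in case (a)},\\[2pt]\exp\big(t\widehat H_v(0)-tH_v(d)-t^2b^2/8\big)&\text{in case (b)}.\end{cases}$$

Now apply Lemma 15 inside the expectation in (8). Since $e^{d/4}=e^{t\theta d}$, the infimum over $d$ produces $\Phi_\theta$, and both claims follow. ∎

**Proof (of Theorem 5)** We split the vertices at random into two sides, and average over one side at a time. Put

$$\alpha=\beta+\frac B{8\sqrt{np}},\qquad b_i=\frac{2B\deg(i)}{|E|},\qquad Q=\sum_{i=1}^mb_i^2=\frac{16B^2}n.$$

Let $C$ be a uniformly random subset of the vertices, independent of $S$. Let $E_C$ be the set of edges with exactly one endpoint in $C$. For $e\in E_C$, let $\widetilde c_e$ be obtained from $c_e$ by redrawing both $\xi_e$ and the example at the endpoint in $C$. Write $\widetilde{\mathbf E}$ for expectation over these fresh draws, with $S$ and $C$ held fixed. Define

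$$F_0(d)=\frac2{|E|}\sum_{e\in E_C}\ell_S^d(c_e),\qquad F_1(d)=\frac2{|E|}\sum_{e\in E_C}\widetilde{\mathbf E}\,\ell_S^d(\widetilde c_e),\qquad F_2(d)=\frac{2|E_C|}{|E|}W_S(d).$$

To prove both inequalities together, let

$$(\psi,\psi^*,F,F^*)=\begin{cases}(\widehat W_S,\,W_S,\,F_0,\,F_2)&\text{for (3)},\\ (W_S,\,\widehat W_S,\,F_2,\,F_0)&\text{for (4)}.\end{cases}$$

In either case we must bound $\psi^*(0)$ in terms of $\Phi_\beta(\psi)$.

*Step 1: the error caused by the split.* Let

$$\eta(d)=\big[F(d)-\psi(d)\big]-\big[F^*(0)-\psi^*(0)\big].$$

Then $\eta(d)=|E|^{-1}\sum_{e\in E}(2\mathbf I_{\{e\in E_C\}}-1)\,w_e$. Here $w_e=\ell_S^d(c_e)-W_S(0)$ for (3), and $w_e=W_S(d)-\ell_S^0(c_e)$ for (4). In both cases $|w_e|\le B$.

Given $S$, the variable $\eta(d)$ has mean zero, and moving vertex $i$ to the other side changes it by at most $b_i$. With $t=1/(8\alpha)$, Theorem 14 gives

$$\mathbf E\,e^{t\Phi_\alpha(\eta)}\le\sum_{d\ge0}e^{-d/8}\,\mathbf E\,e^{t\eta(d)}\le9e^{t^2Q/8}.$$

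By Markov's inequality, except with probability $9e^{-p}$,

$$\Phi_\alpha(\eta)\le8\alpha p+\frac Q{64\alpha}. \tag{9}$$

*Step 2: two applications of Lemma 16.* Condition on $C$ and fix an integer $j\ge0$. The triangle inequality gives

$$\ell_{S'}^j\le\ell_S^{j+d}\quad\text{whenever }\operatorname{dist}(S,S')\le d. \tag{10}$$

For the first application, take as coordinates the blocks

$$V_i=\big(z_i,(\xi_e)_{e\in E_C,\,e\ni i}\big),\qquad i\in C,$$

and condition on the rest of the sample. The blocks are disjoint and hence independent. Write $S(v)$ for the sample with blocks $v$. Let $c_e[\zeta]$ be the comparison on $e$ whose noise variable, and whose example at the endpoint in $C$, are read from the block $\zeta$. Set

$$h_i^d(v,\zeta)=\frac2{|E|}\sum_{e\in E_C,\,e\ni i}\ell_{S(v)}^{j+d}\big(c_e[\zeta]\big)\in[0,b_i].$$

Changing $d$ blocks moves the sample a distance at most $d$, so (10) implies (7). For this family, $\widehat H_V(d)=F_0(j+d)$ and $H_V(d)=F_1(j+d)$.

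For the second application, take the coordinates $V_i=z_i$ for $i\notin C$, and condition on the rest of the sample. Let $\widetilde c_e[\zeta]$ be $\widetilde c_e$ with the example $\zeta$ at the endpoint outside $C$. Set

$$h_i^d(v,\zeta)=\frac2{|E|}\sum_{e\in E_C,\,e\ni i}\widetilde{\mathbf E}\,\ell_{S(v)}^{j+d}\big(\widetilde c_e[\zeta]\big)\in[0,b_i].$$

Again (10) implies (7). For this family, $\widehat H_V(d)=F_1(j+d)$ and $H_V(d)=F_2(j+d)$.

Any bounded sequence $Y$ satisfies $\sup_{d\ge0}\{Y(j+d)-\theta d\}\le\Phi_\theta(Y)+\theta j$. Let $(Y,Y')$ be either of the pairs $(F_0,F_1)$ and $(F_1,F_2)$, taken in either order. Lemma 16 then shows that, for $t=1/(4\theta)$,

$$\mathbf E\Big[\exp\Big(t\big[Y'(j)-\theta j-\Phi_\theta(Y)\big]\Big)\ \Big|\ C\Big]\le2e^{t^2b^2/8}. \tag{11}$$

Here $b^2=\sum_{i\in C}b_i^2$ for the first pair, and $b^2=\sum_{i\notin C}b_i^2$ for the second. If one side is empty, all three sequences vanish and (11) is trivial. Let $Q'$ and $Q''$ be the values of $b^2$ for $(F,F_1)$ and $(F_1,F^*)$, so that $Q'+Q''=Q$.

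*Step 3: combining the estimates.* Apply (11) to $(F,F_1)$ with $\theta=2\alpha$, so that $t=1/(8\alpha)$. Multiply by $e^{-2t\alpha j}=e^{-j/4}$ and sum over $j\ge0$. Since $2/(1-e^{-1/4})<10$, we get

$$\mathbf E\Big[\exp\Big(t\big[\Phi_{4\alpha}(F_1)-\Phi_{2\alpha}(F)\big]\Big)\ \Big|\ C\Big]\le10e^{t^2Q'/8}.$$

Hence, except with probability $10e^{-p}$,

$$\Phi_{4\alpha}(F_1)\le\Phi_{2\alpha}(F)+8\alpha p+\frac{Q'}{64\alpha}. \tag{12}$$

Next apply (11) to $(F_1,F^*)$ with $\theta=4\alpha$ and $j=0$. Except with probability $2e^{-p}$,

$$F^*(0)\le\Phi_{4\alpha}(F_1)+16\alpha p+\frac{Q''}{128\alpha}. \tag{13}$$

By the definition of $\eta$,

$$\Phi_{2\alpha}(F)-F^*(0)\le\Phi_\alpha(\psi)-\psi^*(0)+\Phi_\alpha(\eta).$$

Combining this with (9), (12) and (13), we find that with probability at least $1-21e^{-p}=1-\delta$,

$$\psi^*(0)\le\Phi_\alpha(\psi)+32\alpha p+\frac Q{32\alpha}.$$

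Finally, $\Phi_\alpha(\psi)\le\Phi_\beta(\psi)$, while

$$32\alpha p=32\beta p+4B\sqrt{p/n},\qquad\frac Q{32\alpha}=\frac{B^2}{2\alpha n}\le4B\sqrt{p/n}.$$

This proves (3) and (4). ∎

## Appendix B. Proof of Theorem 8

Let $\Theta(s)$ be the probability that a sum of $m$ independent uniform signs is at least $s$. We use the following case of the reverse Chernoff bound of Klein and Young (2015, Lemma 5.2):

$$\Theta(\varepsilon m)\ge e^{-9\varepsilon^2m/2}\qquad\text{if }0<\varepsilon\le\tfrac12\text{ and }\varepsilon^2m\ge6. \tag{14}$$

**Proof (of Theorem 8)** Put

$$\varepsilon=\max\Big\{\frac p{2000k},\ \frac1{10}\sqrt{\frac pm}\Big\}.$$

Then $\varepsilon\le1/10$ and $\varepsilon^2m\ge p/100\ge100$.

An instance is $x=(u,v)$, uniform on $[0,1]\times\{-1,1\}^N$, where $N$ is chosen below. Its label is independent of $x$ and uniform on $\{0,a\}$. By symmetry, $R(f)=a/4$ for every $f$.

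Let $\chi_i=1$ if $y_i>0$, and $\chi_i=-1$ otherwise. Define

$$s_{i,l}=\chi_iv_{i,l},\qquad T_l=\sum_{i=1}^ms_{i,l}.$$

The $s_{i,l}$ are independent uniform signs, and they are independent of $(\chi_i,u_i)_{i\le m}$.

We shall construct an algorithm with rank stability $1/k$ and an event $\Omega$, determined by the $s_{i,l}$, with $\mathbf P(\Omega)\ge e^{-0.36p}/(2e)$. On $\Omega$, property (i) will hold, and $f_S(u,v)=u+v_l$ for an index $l$ that is determined by these signs and has $T_l\ge\varepsilon m$.

*Case 1: $\varepsilon=\frac1{10}\sqrt{p/m}$.* Take $N=1$, let the algorithm always return $u+v_1$, and let $\Omega=\{T_1\ge\varepsilon m\}$. By (14), $\mathbf P(\Omega)\ge e^{-0.045p}$. The other requirements are immediate.

*Case 2: $\varepsilon=p/(2000k)$.* Here $20k\varepsilon=p/100\le\varepsilon^2m$. So $J=\lfloor\varepsilon m/(20k)\rfloor$ satisfies $J\ge1$, and hence $J\ge\varepsilon m/(40k)$. By telescoping and (14),

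$$\prod_{j=0}^{J-1}\frac{\Theta(\varepsilon m+20k(j+1))}{\Theta(\varepsilon m+20kj)}\ge\Theta(2\varepsilon m)\ge e^{-18\varepsilon^2m}.$$

Therefore some $h\ge\varepsilon m$ satisfies

$$\frac{\Theta(h+20k)}{\Theta(h)}\ge e^{-18\varepsilon^2m/J}\ge e^{-720\varepsilon k}=e^{-0.36p}.$$

Take $N=\lfloor1/\Theta(h)\rfloor$. Since $h>0$, we have $\Theta(h)\le1/2$ and $N\ge2$. Define the lead of feature $l$, and the algorithm, by

$$D_l=\Big(T_l-\max_{l'\ne l}T_{l'}\Big)_+,\qquad f_S(u,v)=u+\sum_{l=1}^N\min\Big\{1,\frac{D_l}{16k}\Big\}v_l.$$

Replacing one example changes each lead by at most $4$. For any sample, at most one lead is positive. So a replacement changes at most two coefficients, each by at most $1/(4k)$, and every score changes by at most $1/(2k)$. Because $u$ is uniform and independent of $v$, the score of a random instance has density at most one. The algorithm therefore has rank stability $1/k$.

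Let $\Omega$ be the event that one $T_l$ is at least $h+20k$ and all the others are less than $h$. Since $1/2\le N\Theta(h)\le1$,

$$\mathbf P(\Omega)=N\,\Theta(h+20k)\,\big(1-\Theta(h)\big)^{N-1}\ge\frac{e^{-0.36p}}{2e}.$$

On $\Omega$ the lead is at least $20k$, and it remains at least $16k$ after at most $k$ replacements. Hence $f_{S'}(u,v)=u+v_l$ whenever $\operatorname{dist}(S,S')\le k$. This completes the construction.

*The generalization gap.* Condition on values of the $s_{i,l}$ in $\Omega$, and let $l$ be the selected feature. Consider an edge $(i,j)$. Its two labels differ with probability $1/2$. In that case it is ordered wrongly with probability $0$, $1/2$ or $1$, according as $s_{i,l}+s_{j,l}$ equals $2$, $0$ or $-2$. Its expected loss is thus

$$\frac a4\Big(1-\frac{s_{i,l}+s_{j,l}}2\Big).$$

Since $E$ is regular, the conditional mean of $\widehat R(f_S;S)$ is $\frac a4(1-T_l/m)\le\frac a4(1-\varepsilon)$.

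Under this conditioning $f_S$ is fixed, and changing one pair $(\chi_i,u_i)$ changes $\widehat R(f_S;S)$ by at most $2a/m$. By Theorem 14, the training error exceeds its conditional mean by $a\varepsilon/8$ or more with probability at most $e^{-\varepsilon^2m/128}<1/2$.

So with probability at least $e^{-0.36p}/(4e)\ge e^{-p}$, property (i) holds and

$$R(f_S)-\widehat R(f_S;S)\ge a\varepsilon/8.$$

Since $p/k+\sqrt{p/m}\le2010\,\varepsilon$, this gives (ii). ∎
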